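# For Manifold Learning, Second-Order Stationarity Is Enough for Geometry Sensitive Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dikkala, Kaplun and Panigrahy model each class of a learning problem as a manifold. Their main theorem says that a three-layer network, trained on a suitable loss, nearly collapses most unseen manifolds and keeps distinct ones apart. We give a short proof with the same architecture and the same bounds on sample size and width. It treats linear and non-linear manifolds together, applies to every second-order stationary point, and needs only two examples per manifold. We use their loss with the coefficient of the variance regularizer set to one. Some correction is necessary: with the coefficients they print, their two formal versions of the theorem are false, already for linear manifolds.

## 1 Introduction

A network trained on many classes is often reused to recognize classes it has never seen. Take spoken words as an example. The recordings of one word vary with speaker, pitch and pace, and so sweep out a manifold. A useful representation remembers the word and forgets the position on the manifold. A new word can then be learned from a single recording.

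Dikkala, Kaplun and Panigrahy [DKP21] call such a representation a *Geometry Sensitive Hash* (GSH). Their main theorem asserts that a random ReLU layer followed by two trained linear layers computes one. Their argument matches the random features to monomials, builds a good network, and narrows it by random projection. It then passes to a nuclear norm problem, analyzes linear and non-linear manifolds separately, and generalizes first over points and then over manifolds. Most of these steps can be avoided.

**Our contributions.**

- We prove the theorem in three steps. An inequality between Gram matrices gives a good network of unrestricted width. A second derivative test compares the trained network with it directly. A single uniform convergence bound passes to new manifolds.
- The conclusion is somewhat stronger. Two examples per manifold suffice, and separation holds for all but an arbitrarily small mass of pairs, where the original argument bounds an average over pairs.
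- We correct the loss. The main theorem of [DKP21] leaves the loss open, and its formal versions fix one. Those versions omit the variance regularizer, and the accompanying non-linear analysis gives it a tiny coefficient. We refute both choices. The counterexample is not used in the main proof.

### 1.1 Related Work

We know of no proof of the theorem other than the argument of [DKP21]. From that paper we take the model, the variance regularizer, the tensor power ground truth, the derivation of separation from small loss, and the Rademacher bound through $B^\top B$.

The ReLU kernel is computed in [CS09, DFS16]. Comparing kernels and their products in the semidefinite order goes back to Aronszajn [Aro50]. It is well known that rank-deficient local minima of factored convex problems are global [BM05, BMP08]. At full rank, Ha, Liu and Barber [HLB20] control the gradient by the smallest singular value. Mei, Misiakiewicz, Montanari and Oliveira [MMMO17] show that second-order stationary points of rank-$T$ MaxCut relaxations have relative error $O(1/T)$. Section 5 adapts these ideas to the present loss.

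Our generalization step is the standard treatment of U-statistics [Hoe63, CLV08], applied to metric learning in [CGY16]. Small within-class variance is also studied under the name neural collapse. Galanti, György and Hutter [GGH22] transfer it to new classes, assuming that it holds in training. Jacot, Súkeník, Wang and Mondelli [JSWM24] derive it on training data from interpolation and balanced layers.

### 1.2 Notational Preliminaries

Vector norms are Euclidean unless marked. We write $\odot$ for the entrywise product, $\preceq$ for the semidefinite order, and $J$ for the all-ones matrix. Let $\sigma(t)=\max(t,0)$, and for a unit vector $x$ let $\bar x=(x,1)/\sqrt2$. Implied constants are absolute, except that those in exponents of $s$ may depend on the constants $\tau$ and $G$ below. Appendix A states the standard facts we use.

## 2 A Formal Framework for GSH

A manifold is a set $M_\gamma=\{f(\gamma,\theta):\theta\in\Theta\}\subseteq S^{d-1}$ with identifier $\gamma\in S^{s-1}$, where $s\ge2$. It carries an arbitrary point distribution $\mathcal D(M_\gamma)$. Fix $\tau\in[0,1)$. A distribution $\mathcal M$ on manifolds is *$\tau$-separated* if distinct identifiers in its support satisfy $\langle\gamma,\gamma'\rangle\le\tau$.

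**Assumption 1 (Invertibility).** There is a map $g$ with $g(x)=\gamma$ on each $M_\gamma$, and a constant $G$, such that every coordinate of $g$ has the form
$$g_i(x)=\mathbb E_{w\sim\mathcal N(0,I)}\big[h_i(w)\,\sigma(\langle w,\bar x\rangle)\big],\qquad \mathbb E\,h_i(w)^2\le G .$$

This is the assumption of [DKP21] with its norm written out. That norm is the least norm of a linear read-out from an infinitely wide ReLU layer.

**Train Data Generation.** Draw $M_1,\dots,M_m\sim\mathcal M$ independently, with identifiers $\gamma_1,\dots,\gamma_m$. From each $\mathcal D(M_l)$ draw independent points $x_{1l},\dots,x_{nl}$. Coordinate $j$ of the label of $x_{il}$ is $\mathbf 1[M_j=M_l]$. These are the one-hot labels of [DKP21] when the draws are distinct, as their argument tacitly assumes. Remark 1 discusses repeated draws.

**Definition 1 (GSH).** Let $V_M(r)=\mathbb E\|r(x)-\mathbb E\,r(x)\|^2$ for $x\sim\mathcal D(M)$. The map $r$ is *$(\epsilon,\rho)$-GSH up to mass $\eta$* if, for independent $M,M'\sim\mathcal M$,
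$$\Pr\big[V_M(r)>\epsilon\big]\le\eta,\tag{A}$$
$$\Pr\Big[M\ne M'\ \text{ and }\ \mathbb E_{x\sim\mathcal D(M),\,x'\sim\mathcal D(M')}\|r(x)-r(x')\|^2<\rho\epsilon\Big]\le\eta.\tag{B}$$

The parameter $\eta$ quantifies "most manifolds". The generalization lemma for (A) in [DKP21] has $\eta=1/10$.

**Theorem 1 (Informal; the main theorem of [DKP21]).** *Let $\mathcal M$ be $\tau$-separated and satisfy Assumption 1. Take $m$ and $n$ of order $s^{O(\log(1/\epsilon))}/\epsilon^2$. Then a network of size $\mathrm{poly}(m,n,1/\epsilon)$, trained on a suitable loss, is with high probability $(\epsilon,1/\epsilon)$-GSH on most manifolds from $\mathcal M$.*

Section 3 makes this precise. Sections 4–6 present the three steps, and Appendices B–D prove them.

## 3 Theoretical Results

**The Architecture.** The frozen matrix $C\in\mathbb R^{D\times(d+1)}$ has independent $\mathcal N(0,1/D)$ entries. The trained matrices are $B\in\mathbb R^{T\times D}$ and $A\in\mathbb R^{m\times T}$, the latter with rows $a_j$. The features, representation and output are
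$$z(x)=\sigma(C\bar x),\qquad r(x)=Bz(x),\qquad Ar(x).$$

**The Loss Function.** Choose $(i,l)\in[n]\times[m]$ uniformly and put $x=x_{il}$. With probability $1/2$ put $j=l$, and otherwise choose $j\ne l$ uniformly. Write $\hat{\mathbb E}$ for the average over this choice. Then $j$ is uniform on $[m]$, and each triple $(j,i,l)$ has probability at least $1/(2m^2n)$. Define
$$y=\mathbf 1[M_j=M_l],\qquad \hat y=\langle a_j,r(x)\rangle,\qquad \mathcal L=\hat{\mathbb E}(y-\hat y)^2 .$$
This is the weighted square loss as used in the proofs of [DKP21], with weights $1/2$ and $1/(2(m-1))$ on the squared errors. Their variance regularizer is the average unbiased sample variance,
$$V_{\rm reg}(B)=\operatorname*{avg}_{l,\ i\ne i'}\ \tfrac12\|r(x_{il})-r(x_{i'l})\|^2 .$$
The objective is
$$F(A,B)=\mathcal L+\lambda_1\|A\|_F^2+Q(B),\qquad Q(B)=\lambda_2\|B\|_F^2+\lambda_3V_{\rm reg}(B).$$

**A Note on Optimization Algorithms.** A point is *second-order stationary* if $\nabla F=0$ and $\nabla^2F\succeq0$ there. Every local minimum qualifies. Randomly initialized gradient descent with a small step converges to such a point almost surely (Appendix F).

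**Theorem 2 (Main Theorem).** *Let $\mathcal M$ be $\tau$-separated and satisfy Assumption 1. Let $\epsilon,\eta,\delta\in(0,1/2]$ and $\omega=\epsilon\eta/c$, where $c$ is a large absolute constant. There is $\beta=s^{O(\log(1/\omega))}$ with the following property. Suppose that*
$$n\ge2,\qquad T\ge1/\omega,\qquad \min(m,D)\ge\beta^3\log(mn/\delta),$$
*and take $\lambda_1=\epsilon/m$, $\lambda_2=\epsilon/\beta$ and $\lambda_3=1$. Then with probability at least $1-\delta$ over $C$ and the data, at every second-order stationary point of $F$:*

1. *$\mathcal L\le\epsilon$;*
2. *$r$ is $(\epsilon,1/\epsilon)$-GSH up to mass $\eta$.*

If $\eta$ is constant, or at least $\epsilon$, then $\beta=s^{O(\log(1/\epsilon))}$. Writing $S=s^{O(\log(1/\epsilon))}/\epsilon^2$, the formal theorems of [DKP21] take
$$m=\Theta\big(S\log\tfrac2\delta\big),\quad n=\Theta\big(S\log\tfrac m\delta\big),\quad T=\Theta\Big(\tfrac{\log(mn)\log(1/\delta)}\epsilon\Big),\quad D=\Theta\Big(\tfrac{\sqrt{mn}\,\log(mn/\delta)}\epsilon\Big).$$
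For these values $\log(mn/\delta)=O(\log S\cdot\log(2/\delta))$. With large enough hidden constants they therefore meet our hypotheses, for any constant $\eta$ and also for $\eta=\max\{\epsilon,1/\log(mn)\}$. This gives Theorem 1.

A separated support is finite. Taking $\eta$ below the square of its smallest probability thus gives GSH on every manifold and every distinct pair.

Our $\lambda_1$ and $\lambda_2$ are those of [DKP21]. That paper has $\lambda_3=0$ in its formal statements and $\lambda_3=\lambda_2$ in its non-linear analysis. Neither value works.

**Proposition 3 (The Printed Coefficients Fail).** *Let $s$ be large and even, and let $\epsilon=1/s$. Suppose that $\beta,m,D\ge s^{10}$, $n\ge\log m$ and $T>2s$. Take $\lambda_1=\epsilon/m$, $\lambda_2=\epsilon/\beta$ and $0\le\lambda_3\le\lambda_2$. There are $0$-separated linear manifolds with $G=O(1)$, and distributions $\mathcal M,\mathcal D$, such that with probability at least $0.9$ every second-order stationary point has $V_M(r)=\Omega(1)$ on manifolds of total mass at least $2/5$.*

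At $\epsilon=1/s$, the sizes displayed above meet these conditions for any fixed positive constants in the exponents. The proof, in Appendix E, also covers one-hot labels and the larger input bias that [DKP21] use for linear manifolds.

**Proof Overview.** We show that $F=O(\omega)$ at every second-order stationary point. Each term of $F$ then has a role. The variance term gives (A) on the sample, the loss and $\|A\|_F$ give (B) on the sample, and $\|B\|_F$ controls generalization.

Let $k$ be the least integer with $((1+\tau)/2)^k\le\omega$. With $c_0$ from Lemma 4 below, we fix
$$b_0=\big(c_0(c_0+sG)\big)^k,\qquad b=\max\{(s+1)^kb_0,\ 1/\omega\},\qquad \beta=b^4,\qquad \nu=3/b^3 .$$
The hypotheses of Theorem 2 are in force in Sections 4–6.

## 4 Properties of the Architecture

Let $Z$ be the $D\times mn$ matrix of training features and let $K=\mathbb E_C[Z^\top Z]$. The first lemma says that multiplying two functions costs only a constant factor in the kernel norm.

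**Lemma 4 (Products).** *There is an absolute constant $c_0\ge1$ such that $J\preceq c_0K$ and $K\odot K\preceq c_0K$.*

**Lemma 5 (Finite Width).** *With probability at least $1-\delta/2$:*

1. *all entries of $Z^\top Z-K$ have magnitude at most $1/\beta$, and all columns of $Z$ have norm at most $1$;*
2. *$\mathbb E_x\big[\|z(x)\|^4\,\mathbf 1[\|z(x)\|>1]\big]\le\beta^{-2}$, where $x$ is a fresh point of a fresh manifold.*

We work on this event from now on. High tensor powers of distinct $\bar\gamma$ are nearly orthogonal, and the two lemmas let the random layer compute them. Stars denote quantities belonging to the resulting network.

**Lemma 6 (A Wide Ground Truth).** *There are $A^*,B^*$, of some inner dimension, such that*
$$\|a_j^*\|=1,\qquad\|r^*(x_{il})\|^2\le2,\qquad\mathcal L^*\le\omega,\qquad Q(B^*)\le\nu .$$

## 5 Properties of Local Minima

The ground truth may be much wider than $T$. This does no harm, because we only use its hidden units one at a time, as directions in which to perturb the trained network.

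**Lemma 7 (Stationarity Conditions).** *Let $(A,B)$ be second-order stationary, for any $\lambda_1,\lambda_2,\lambda_3\ge0$. Let $(A^*,B^*)$ be any network, of any inner dimension, with output $y^*=\langle a_j^*,r^*(x)\rangle$. Put $\Lambda=\hat{\mathbb E}[(y-\hat y)y^*]$. For all $u,v\in\mathbb R^T$,*
$$F(A,B)\le\mathcal L^*+2\Lambda,\tag{1}$$
$$\lambda_1\|Au\|^2=Q(u^\top B),\tag{2}$$
$$2\Lambda\langle u,v\rangle\le\hat{\mathbb E}\big\|\langle v,r(x)\rangle a_j^*+\langle a_j,u\rangle r^*(x)\big\|^2+\lambda_1\|A^*\|_F^2\|v\|^2+Q(B^*)\|u\|^2.\tag{3}$$

By (1) it is enough to bound $\Lambda$. Among $T$ hidden directions some direction is little used, and there the right side of (3) is small.

**Lemma 8 (Small Objective).** *Every second-order stationary point has $F\le370\,\omega$. In particular $\mathcal L\le\epsilon$ and $\|B\|_F^2\le\beta$.*

**Remark 1.** One could keep one-hot labels by index even when a manifold is drawn twice. Small loss is then impossible in general, as a point mass $\mathcal M$ on a one-point manifold shows. Suppose instead that at most an $\omega$ fraction of the pairs $j\ne l$ have $M_j=M_l$. Then Lemma 6 holds for these labels with $\mathcal L^*\le2\omega$, and the rest of the proof changes only in its constants.

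## 6 Generalization to Unseen Data

The tuples $\xi_l=(M_l,x_{1l},\dots,x_{nl})$ are i.i.d. Treating each as one sample handles new points and new manifolds together. Let $\phi(t)=\min\{1,\max\{3-t,0\}\}$, and consider the $n^2$ *tests*
$$f_{ii'}(\xi_l,\xi_j)=\min\big\{\|r(x_{il})-r(x_{i'l})\|^2,\ 4\beta\big\}\qquad(i\ne i'),$$
$$f_i(\xi_l,\xi_j)=\mathbf 1[M_l\ne M_j]\ \phi\big(\|r(x_{il})-r(x_{ij})\|^2\big).$$
The first kind measures variance. The second detects points of different manifolds that land close together.

**Lemma 9 (Uniform Convergence).** *Fix $C$ satisfying part 2 of Lemma 5. With probability at least $1-\delta/2$, every test $f$ and every $B$ with $\|B\|_F^2\le\beta$ satisfy*
$$\mathbb E f\le\operatorname*{avg}_{l\ne j}f(\xi_l,\xi_j)+O(\omega),$$
*where the expectation is over two fresh tuples.*

Lemma 8 makes the empirical averages small, and Markov's inequality then gives Theorem 2.

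## 7 Conclusion and Discussion

The hashing theorem does not require training to find a global minimum, or the ground truth to fit inside the network. The second-order condition at width $O(1/\epsilon)$ is enough for any constant exceptional mass. The proof also gives one-shot learning. Declare two points to share a manifold when $\|r(x)-r(x')\|^2\le2$. By (5) and (6) below, each kind of error has probability at most $\eta$.

Proposition 3 rules out weight decay alone at the coefficients of [DKP21]. We do not settle whether it suffices at other scalings, or under additional hypotheses on the data.

## A Additional Preliminaries

**Schur product theorem.** Entrywise products of positive semidefinite matrices are positive semidefinite. Hence $0\preceq X\preceq X'$ and $0\preceq Y\preceq Y'$ imply $X\odot Y\preceq X'\odot Y'$.

**The ReLU kernel** [CS09, DFS16]. For unit vectors $u,v$ and standard Gaussian $w$,
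$$\mathbb E\,\sigma(\langle w,u\rangle)\sigma(\langle w,v\rangle)=\hat\sigma(\langle u,v\rangle),\qquad\hat\sigma(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.$$
Differentiating gives $\hat\sigma'(t)=(\pi-\arccos t)/(2\pi)$ and $\hat\sigma''(t)=1/(2\pi\sqrt{1-t^2})$.

**Darboux's estimate** [FS09, Ch. VI]. If $h$ is analytic in a disc $|t|<R$ with $R>1$, and $h(1)\ne0$, then the $j$th Taylor coefficient of $(1-t)^{-1/2}h(t)$ is asymptotic to $h(1)/\sqrt{\pi j}$.

**Bernstein's inequality** [Ver18, §§2.7–2.8]. Let $X$ be a product of two variables of sub-Gaussian norm $O(1)$. For $t\le1$, the average of $D$ independent copies of $X$ differs from $\mathbb EX$ by more than $t$ with probability at most $2e^{-c_1Dt^2}$, where $c_1>0$ is absolute.

**Symmetrization and contraction** [SB14, Lemmas 26.2 and 26.9]. Let $f_W(\zeta)=\phi_\zeta(\langle W,X(\zeta)\rangle)$, with every $\phi_\zeta$ 1-Lipschitz. For i.i.d. $\zeta_1,\dots,\zeta_N$ and independent uniform signs,
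$$\mathbb E\sup_W\Big(\mathbb Ef_W-\frac1N\sum_tf_W(\zeta_t)\Big)\le\frac2N\,\mathbb E\sup_W\Big\langle W,\sum_t\pm X(\zeta_t)\Big\rangle .$$

**McDiarmid's inequality** [SB14, Lemma 26.4]. Suppose that a function of $m$ independent variables changes by at most $a$ when one variable changes. It then exceeds its mean by more than $a\sqrt{m\log(2/\delta)/2}$ with probability at most $\delta$.

## B The Random Layer: Proofs for Section 4

**Proof of Lemma 4.** The entries of $K$ are $\kappa(\langle x,x'\rangle)$, where $\kappa(t)=\hat\sigma((1+t)/2)=\sum_jq_jt^j$. The Taylor coefficients of $\hat\sigma$ are nonnegative and infinitely many are positive. So every $q_j$ is positive, and $\sum_jq_j=\kappa(1)=1/2$. Since
$$\kappa''(t)=\frac1{4\pi\sqrt{(1-t)(3+t)}},$$
Darboux's estimate gives $q_j=\Theta((j+1)^{-5/2})$. Therefore
$$\sum_{i=0}^jq_iq_{j-i}\le2\sum_{i\le j/2}q_iq_{j-i}=O(q_j).$$
For large $c_0$, both $c_0\kappa-\kappa^2$ and $c_0\kappa-1$ thus have nonnegative coefficients. By the Schur product theorem, applying either one entrywise to the Gram matrix of the inputs gives a positive semidefinite matrix. ∎

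**Proof of Lemma 5.** Fix $x,x'$. By Bernstein's inequality, $\langle z(x),z(x')\rangle$ differs from its mean by more than $1/\beta$ with probability at most
$$p_0=2e^{-c_1D/\beta^2}\le2\big(\delta/(mn)\big)^{c_1\beta}.$$
The mean is $1/2$ when $x=x'$. So part 1 fails with probability at most $(mn)^2p_0$, and $\Pr_C[\|z(x)\|>1]\le p_0$ for every $x$.

Jensen's inequality gives $\mathbb E_C\|z(x)\|^8=O(1)$. By Cauchy–Schwarz, the quantity in part 2 has mean $O(\sqrt{p_0})$ over $C$. Hence part 2 fails with probability $O(\beta^2\sqrt{p_0})$. Since $m\ge\beta\ge c$, both failure probabilities are at most $\delta/4$. ∎

**Proof of Lemma 6.** Let $\psi(\gamma)=\bar\gamma^{\otimes k}$, a unit vector with $(s+1)^k$ coordinates. For distinct identifiers,
$$0\le\langle\psi(\gamma),\psi(\gamma')\rangle=\Big(\frac{1+\langle\gamma,\gamma'\rangle}2\Big)^k\le\omega .$$

Let $v\in\mathbb R^{mn}$ be indexed by the training points. Assumption 1 and Cauchy–Schwarz give $(\sum_xv_xg_i(x))^2\le G\,v^\top Kv$. Summing over $i$ shows that the Gram matrix $\Gamma$ of the vectors $g(x)$ satisfies $\Gamma\preceq sGK$. Let $\Psi$ have columns $\psi(g(x))$. Lemma 4 and repeated use of the Schur product theorem give
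$$\Psi^\top\Psi=\big(\tfrac12(J+\Gamma)\big)^{\odot k}\preceq b_0K .$$
By Lemma 5, each row $\psi_p$ of $\Psi$ therefore satisfies, for every $v$,
$$\langle\psi_p,v\rangle\le\sqrt{b_0\,v^\top Kv}\le\sqrt{b_0}\,\|Zv\|+\sqrt{b_0/\beta}\,\|v\|_1 .$$
The right side is the support function of the compact convex set
$$\big\{Z^\top w+\zeta:\ \|w\|\le\sqrt{b_0},\ \ \|\zeta\|_\infty\le\sqrt{b_0/\beta}\big\}.$$
So $\psi_p$ lies in this set. Take the corresponding $w$ as row $p$ of $B^*$, and put $a_j^*=\psi(\gamma_j)$. Summing over the rows,
$$\|B^*\|_F^2\le b,\qquad\|r^*(x_{il})-a_l^*\|^2\le b/\beta=b^{-3}\le\omega^2 .$$
It follows that $\|r^*(x_{il})\|^2\le2$ and $|y-y^*|\le2\omega$, so $\mathcal L^*\le4\omega^2\le\omega$. Finally $\lambda_2\|B^*\|_F^2\le b^{-3}$ and $V_{\rm reg}(B^*)\le2b^{-3}$. ∎

## C Properties of Local Minima: Proofs for Section 5

**Proof of Lemma 7.** Write $e=y-\hat y$. Note that $Q(B)=\operatorname{tr}(BHB^\top)$ for a fixed $H\succeq0$, whatever the number of rows of $B$.

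The derivative of $F$ in direction $(A,B)$ vanishes, so $2\hat{\mathbb E}[e\hat y]=F-\mathcal L$. This is the same as $2\hat{\mathbb E}[ey]=F+\mathcal L$. Hence
$$2\Lambda=F+\mathcal L-2\hat{\mathbb E}[e(y-y^*)]\ge F-\mathcal L^*,$$
which is (1).

The direction $(Auu^\top,-uu^\top B)$ leaves $AB$ unchanged to first order. The derivative of $F$ along it is $2\lambda_1\|Au\|^2-2Q(u^\top B)$, which gives (2).

Let $A^*_p$ be column $p$ of $A^*$ and $B^*_p$ be row $p$ of $B^*$. The coefficient of $t^2$ in $F(A+tA^*_pv^\top,\ B+tuB^*_p)$ is
$$\hat{\mathbb E}\big(\langle v,r\rangle a^*_{jp}+\langle a_j,u\rangle r^*_p\big)^2-2\langle u,v\rangle\,\hat{\mathbb E}[e\,a^*_{jp}r^*_p]+\lambda_1\|A_p^*\|^2\|v\|^2+Q(B_p^*)\|u\|^2 .$$
It is nonnegative because $\nabla^2F\succeq0$. Summing over $p$ gives (3). ∎

**Proof of Lemma 8.** Put $\tilde A=A/\sqrt m$ and $R=BZ/\sqrt{mn}$. For the ground truth of Lemma 6, inequality (3) gives
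$$2\Lambda\langle u,v\rangle\le\big(2\|v^\top R\|^2+\epsilon\|v\|^2\big)+\big(4\|\tilde Au\|^2+\nu\|u\|^2\big).$$
Replace $v$ by $tv$ and take the discriminant in $t$:
$$\Lambda^2\langle u,v\rangle^2\le\big(2\|v^\top R\|^2+\epsilon\|v\|^2\big)\big(4\|\tilde Au\|^2+\nu\|u\|^2\big).\tag{4}$$

*Case 1: some unit vector $u$ has $\|\tilde Au\|^2\le\nu$.* The columns of $Z$ have norm at most $1$, so (2) gives
$$\|u^\top R\|^2\le\|u^\top B\|^2\le\beta\|\tilde Au\|^2\le3b .$$
Taking $v=u$ in (4) yields $\Lambda^2\le7b\cdot5\nu\le105\,\omega^2$.

*Case 2: there is no such vector.* Then the column space of $\tilde A$ has dimension $T$. For a unit vector $h=\tilde Au$ in it, take $v=\tilde A^\top h$. We have $\langle u,v\rangle=1$ and $\nu\|u\|^2\le1$, so (4) gives
$$\Lambda^2\le5\big(2\|h^\top\tilde AR\|^2+\epsilon\|h^\top\tilde A\|^2\big).$$

It remains to choose $h$. Let $Y$ be the $m\times mn$ label matrix divided by $m\sqrt n$. After reordering it is block diagonal with constant blocks. A manifold drawn $\mu$ times gives a block of operator norm $\mu/m$. These norms sum to $1$, so fewer than $T/2$ of them exceed $2/T$.

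Let $U$ consist of the vectors in the column space of $\tilde A$ that are orthogonal to the indicator of the rows of each such block. Then $\dim U\ge T/2$, and $\|h^\top Y\|\le2/T$ for every unit $h\in U$. Each triple has weight at least $1/(2m^2n)$ in the loss, so
$$\|\tilde AR-Y\|_F^2+\epsilon\|\tilde A\|_F^2\le2F .$$
Averaging over an orthonormal basis of $U$ gives a unit $h\in U$ with
$$\|h^\top(\tilde AR-Y)\|^2+\epsilon\|h^\top\tilde A\|^2\le4F/T .$$
For this $h$ we get $\Lambda^2\le80(T^{-2}+F/T)\le80(\omega^2+\omega F)$.

In both cases $\Lambda\le11\omega+9\sqrt{\omega F}$. By (1),
$$F\le23\omega+18\sqrt{\omega F}\le185\omega+F/2 .$$
Thus $F\le370\omega\le\epsilon$, and $\|B\|_F^2\le F/\lambda_2\le\beta$. ∎

## D Generalization Bounds: Proofs for Section 6

**Proof of Lemma 9.** Fix a test $f$. It takes values in $[0,4\beta]$. For given tuples it is a 1-Lipschitz function of $\langle B^\top B,\Delta\Delta^\top\rangle$, where $\Delta$ is a difference of two feature vectors. Part 2 of Lemma 5 gives $\mathbb E\|\Delta\|^4=O(1)$.

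Let $\Phi$ be the supremum of $\mathbb Ef-\operatorname{avg}_{l\ne j}f(\xi_l,\xi_j)$ over $\|B\|_F^2\le\beta$. The average over all ordered pairs is the mean, over permutations of $[m]$, of averages over $N=\lfloor m/2\rfloor$ disjoint pairs. By convexity of the supremum, $\mathbb E\Phi$ is at most its analogue for $N$ independent pairs. Since $\|B^\top B\|_F\le\beta$, symmetrization and contraction give
$$\mathbb E\Phi\le\frac{2\beta}N\,\mathbb E\Big\|\sum_{t=1}^N\pm\Delta_t\Delta_t^\top\Big\|_F\le2\beta\sqrt{\frac{\mathbb E\|\Delta\|^4}N}.$$
Changing one tuple changes $\Phi$ by at most $8\beta/m$. By McDiarmid's inequality, except with probability $\delta/(2n^2)$,
$$\Phi=O\Big(\beta\sqrt{\log(n/\delta)/m}\Big)=O(\beta^{-1/2})=O(\omega).$$
A union bound over the $n^2$ tests finishes the proof. ∎

**Proof of Theorem 2.** The events of Lemmas 5 and 9 hold together with probability at least $1-\delta$. Take any second-order stationary point. Lemma 8 gives $\mathcal L\le\epsilon$ and allows us to apply Lemma 9.

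*Property (A).* For independent points $x,x'$ of one fresh manifold, $\mathbb E\|r(x)-r(x')\|^2=2\,\mathbb E_MV_M(r)$. The cap in $f_{ii'}$ matters only when $t=\max(\|z(x)\|,\|z(x')\|)$ exceeds $1$, and then $\|r(x)-r(x')\|^2\le4\beta t^4$. By Lemma 5, removing the cap adds at most $8/\beta$ to the expectation. Averaging Lemma 9 over $i\ne i'$ gives
$$\mathbb E_MV_M(r)\le V_{\rm reg}(B)+O(\omega)=O(\omega).\tag{5}$$
So $\Pr[V_M(r)>\epsilon]=O(\omega/\epsilon)$.

*Property (B).* Suppose that $f_i(\xi_l,\xi_j)\ne0$. Then $M_l\ne M_j$ and $\|r(x_{il})-r(x_{ij})\|^2<3$, so
$$1\le|1-\langle a_l,r(x_{il})\rangle|+|\langle a_l,r(x_{ij})\rangle|+\sqrt3\,\|a_l\| .$$
The first two terms are errors counted in $\mathcal L$. Square using Cauchy–Schwarz, and average over $i$ and $l\ne j$:
$$\operatorname{avg}f_i\le5\big(2\mathcal L+\|A\|_F^2/m\big)\le5F/\epsilon .$$
Since $\phi=1$ on $[0,2]$, Lemma 9 gives, for fresh points of independent fresh manifolds,
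$$\Pr\big[M\ne M'\text{ and }\|r(x)-r(x')\|^2\le2\big]=O(\omega/\epsilon).\tag{6}$$
If a distinct pair $M,M'$ has mean squared distance below $1$, then by Markov's inequality the event in (6) has conditional probability at least $1/2$. Such pairs therefore have mass $O(\omega/\epsilon)$.

Finally $\omega/\epsilon=\eta/c$, and the implied constants do not depend on $c$. For large $c$, both exceptional masses are at most $\eta$. ∎

## E Hashing Without Variance Regularization: Proof of Proposition 3

The idea is to give each manifold a rare point that is cheaper to misplace than to classify.

**The instance.** Let $\alpha\le1/2$ be a small absolute constant, chosen at the end. Implied constants below do not depend on $\alpha$. Put $p=\sqrt{s/\beta}$ and $f(\gamma,\theta)=(\sqrt\alpha\,\gamma,\sqrt{1-\alpha}\,\theta)$, where $\theta$ is a unit vector in $\mathbb R^{3s/2}$. Let $\gamma$ be uniform on the standard basis of $\mathbb R^s$. Since $\mathbb E[w_i\sigma(\langle w,\bar x\rangle)]=\bar x_i/2$, Assumption 1 holds with $G=8/\alpha$.

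Group the $s$ manifolds into pairs of *partners* $\{t,t'\}$. Manifold $t$ has a *common* point $x_t$ of probability $1-p$ and a *rare* point $\tilde x_t$ of probability $p$. Their values $\theta(x)$ run through an orthonormal basis. Each common point has its own basis vector, and the two rare points of a pair share one.

**The kernel.** We allow any augmented input $(x/\sqrt2,\mu)$ with $\mu^2=O(s)$. With $\varrho=1/2+\mu^2$, the kernel is $\kappa(t)=\varrho\,\hat\sigma((t/2+\mu^2)/\varrho)$. On $[0,1]$ it satisfies $1/8\le\kappa'\le1/4$ and $\kappa''=\Omega(1/s)$. Its matrix on the $2s$ points is
$$K=\kappa(0)J+k_1K_\gamma+k_2K_\theta+k_3I,$$
where $K_\gamma$ and $K_\theta$ are the Gram matrices of the $\gamma$'s and the $\theta$'s. The coefficients satisfy
$$k_1=\kappa(\alpha)-\kappa(0)\ge0,\qquad k_2=\kappa(1-\alpha)-\kappa(0)\ge\tfrac1{16},$$
$$k_1+k_3=\kappa(1)-\kappa(1-\alpha)\le\tfrac\alpha4,\qquad k_3=\int_0^\alpha\!\!\int_0^{1-\alpha}\kappa''(u+v)\,du\,dv=\Omega(\alpha/s).$$

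**A good event.** For large $s$, the following hold together with probability at least $0.9$.

1. The Gram matrix $\hat K$ of the $2s$ feature vectors satisfies $K/2\preceq\hat K\preceq2K$. Indeed $K\succeq k_3I$, while $\mathbb E\|\hat K-K\|_F^2=O(s^4/D)=o(k_3^2)$.
2. Each manifold is drawn at least $m/(2s)$ times, by the Chernoff bound. Each draw contains at least $n/2$ common points, which fails with probability at most $m(4p)^{n/2}=o(1)$.
3. The pairs $(j,x)$ in which $x$ is the rare point of the partner of $M_j$ have total $\hat{\mathbb E}$-weight at most $50p/s$. This follows from Markov's inequality, as the expected weight is $p/(2s)$.

To treat both label conventions, let $\bar y(j,x)=\hat{\mathbb E}[y\mid j,x]$, taken to be $0$ on pairs of weight zero. Then $\mathcal L=\mathcal L_0+\hat{\mathbb E}(\bar y-\hat y)^2$, where $\mathcal L_0$ does not depend on the network. Also $\bar y\in[0,1]$, and $\bar y(j,x)=0$ for $x\notin M_j$.

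Suppose that $M_j$ is manifold $t$. By item 2, the pair $(j,x_{t'})$ has weight at least $1/(8sm)$. The pair $(j,x_t)$ receives weight at least $1/(4m)$ with label $1$, out of a total of at most $1/m$. So $\bar y(j,x_t)\ge1/4$.

**A cheap network.** Since $K_\theta\preceq32\hat K$, there is a linear map of squared operator norm at most $32$ that sends each $z(x)$ to $\theta(x)$. Scaling it gives $B^*$ with $r^*(x)=\theta(x)/\sqrt p$ and $\|B^*\|_F^2\le48s/p$. Also $V_{\rm reg}(B^*)\le1/p$.

Put $a_j^*=\sqrt p\sum_x\bar y(j,x)\theta(x)$, summed over the two points of $M_j$, so that $\|a_j^*\|^2\le2p$. The output equals $\bar y$ except on the pairs in item 3, where the error is at most $1$. Since $s/\beta=p^2$ and $\epsilon=1/s$,
$$F(A^*,B^*)\le\mathcal L_0+O(\epsilon p).$$

**Stationary points are at least as cheap.** Let $(A,B)$ be second-order stationary. The equation $\nabla_BF=0$ puts the rows of $B$ in the span of the $2s$ feature vectors. As $T>2s$, some unit $u$ has $u^\top B=0$, and (2) gives $Au=0$. Now (1) and (3) with $v=u$ give $F(A,B)\le F(A^*,B^*)$. Therefore
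$$\|A\|_F^2/m=O(p),\qquad\|B\|_F^2=O(s/p),\qquad\hat{\mathbb E}(\bar y-\hat y)^2=O(p/s).$$

**Common points of partners are far apart.** By the weight bounds above, the squared errors $(\bar y-\hat y)^2$ at $(j,x_t)$ and $(j,x_{t'})$ average to $O(p)=o(1)$ over $j$. So for $99\%$ of the indices $j$,
$$\langle a_j,r(x_t)-r(x_{t'})\rangle\ge1/8\qquad\text{and}\qquad\|a_j\|^2=O(p).$$
Each of the $s/2$ pairs accounts for at least $m/s$ indices. Hence at least $90\%$ of the pairs have $\|r(x_t)-r(x_{t'})\|\ge c_2/\sqrt p$, where $c_2>0$ is absolute.

**Rare points of partners are close.** The differences $z(\tilde x_t)-z(\tilde x_{t'})$, one per pair, have Gram matrix at most $4(k_1+k_3)I\preceq\alpha I$, by item 1. Thus
$$\sum_{\rm pairs}\|r(\tilde x_t)-r(\tilde x_{t'})\|^2\le\alpha\|B\|_F^2=O(\alpha s/p).$$
For small enough $\alpha$, at least $90\%$ of the pairs have $\|r(\tilde x_t)-r(\tilde x_{t'})\|\le c_2/(2\sqrt p)$.

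At least $80\%$ of the pairs satisfy both bounds. By the triangle inequality, each such pair contains a manifold $t$ with $\|r(x_t)-r(\tilde x_t)\|\ge c_2/(4\sqrt p)$. Its variance is
$$p(1-p)\|r(x_t)-r(\tilde x_t)\|^2\ge c_2^2/32 .$$
These manifolds have total mass at least $2/5$. ∎

## F Gradient Descent Converges to a Second-Order Stationary Point

We use two published results about gradient descent with constant step $\alpha$.

- On an analytic function, bounded iterates converge if each step decreases the function by at least $\frac\alpha2$ times the squared norm of the gradient [AMA05].
- On a $C^2$ function with $L$-Lipschitz gradient and $\alpha<1/L$, only a null set of starting points converges to a stationary point whose Hessian has a negative eigenvalue [LPP+19].

Draw the starting point from a density of bounded support. As $F$ is a coercive polynomial, this support lies in a compact sublevel set $E$. Multiply $F$ by a smooth compactly supported function equal to $1$ within distance $1$ of $E$. The product has an $L$-Lipschitz gradient for some $L$.

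Choose $\alpha<1/L$ so small that steps from $E$ have length below $1$. Each such step decreases $F$ by at least $\frac\alpha2\|\nabla F\|^2$. The iterates therefore stay in $E$, coincide with those of the modified function, and have gradients tending to zero. By the two results, they converge almost surely to a second-order stationary point of $F$.
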